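# Two Error Thresholds for the Inexact Barzilai-Borwein Method with Random Errors in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact Barzilai-Borwein method of Hu and Dai for symmetric positive definite systems with condition number at most $\kappa$. Each gradient error has an independent, uniformly random direction and length $\eta\|\tilde g_{k-1}\|$, where $\tilde g_{k-1}$ is the previous inexact gradient and $0<\eta<1$. We ask whether a smaller $\eta$ is always safer, and show that in high dimension it is not.

With a wide stepsize safeguard and in sufficiently large dimension, the method converges R-linearly almost surely if $\kappa\eta^2(1-\eta^2)$ is below an absolute constant. This includes values of $\eta$ close to one. If the same quantity exceeds another absolute constant, no dimension-free R-linear bound holds for all initial data. For $\eta$ bounded away from one and $\kappa\eta^2$ large, we construct matrices on which, with high probability, the residual grows geometrically for a number of iterations exponential in the dimension. For saddle point problems with random inner residuals we obtain an inner tolerance that does not involve $\kappa$, provided that a certain stable rank is large enough.

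**Keywords.** Barzilai-Borwein method, random error, R-linear convergence, saddle point problem, Uzawa algorithm.

## 1. Introduction

We consider the linear system

$$Ax=f, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and scaled so that its eigenvalues lie in $[1/\kappa,1]$. When $A$ is the Schur complement of a saddle point problem, the gradient $g_k=Ax_k-f$ comes from an inner iteration, and only an approximation $\tilde g_k$ is available. The inner stopping test of Elman and Golub [7] leads to

$$\|\tilde g_k-g_k\|\le\eta\|\tilde g_{k-1}\|. \tag{1.2}$$

Hu and Dai [8] combined this test with the Barzilai-Borwein (BB) stepsize [3]. They proved R-linear convergence under arbitrary errors satisfying (1.2) when $\eta$ is small enough. Their bound on $\eta$ is not explicit, depends on $n$, and is at most $\kappa^{-2}/9$. In their experiments the errors have random directions, equality holds in (1.2), and $\eta$ is as large as $0.5$. We analyze this random model, with the stepsize safeguard of [8, Algorithm 3.1]. Let $v_0,v_1,\dots$ be independent and uniformly distributed on the unit sphere of $\mathbb R^n$, $n\ge2$, and let $0<\eta<1$.

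**Algorithm 1.1** *(Inexact BB with random errors)*

*Step 1. Choose $\rho\ge2\kappa$ and initial data $x_0$, $\sigma_0\ge0$, $\mu_0\in[\rho^{-1},\rho]$ with $\|g_0\|+\sigma_0>0$. Set $\tilde g_0=g_0+\sigma_0v_0$ and $k=0$;*

*Step 2. Set $\alpha_k=1/\mu_k$, $s_k=-\alpha_k\tilde g_k$ and $x_{k+1}=x_k+s_k$;*

*Step 3. Set $\sigma_{k+1}=\eta\|\tilde g_k\|$ and $\tilde g_{k+1}=g_{k+1}+\sigma_{k+1}v_{k+1}$;*

*Step 4. Let $\mu_{k+1}$ be the projection of $s_k^T(\tilde g_{k+1}-\tilde g_k)/s_k^Ts_k$ onto $[\rho^{-1},\rho]$. Increase $k$ by one and go to Step 2.*

The experiments in [8] use $\sigma_0=0$ and $\mu_0=g_0^TAg_0/g_0^Tg_0$. We call this the *standard start*.

For exact gradients, convergence is due to Raydan [12] and R-linear convergence to Dai and Liao [6]. Azmi and Kunisch [2] removed the dependence on the dimension. Li and Sun [10] obtained the rate $1-1/\kappa$, and Yang and Yuan [15, 16] found the sharp rate $(\kappa-1)/(\kappa+1)$ and a Lyapunov function. Stochastic BB methods such as [13, 9] rely on variance reduction, or average or stabilize the BB quotient. None of these works determines which $\eta$ Algorithm 1.1 tolerates.

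To ask for the largest tolerable $\eta$ presupposes that the tolerable values form an interval. We ask whether they do. Call $\eta$ *admissible for $\kappa$* if, for every sufficiently large $\rho$, there are $n_0$, $K$ and $q<1$ such that

$$\|g_k\|\le Kq^k(\|g_0\|+\sigma_0)\quad\text{for all }k\ge0 \tag{1.3}$$

holds with probability at least $1/2$, for all $n\ge n_0$, all $A$ as in (1.1) and all initial data. We prove that there are absolute constants $c_*,C_*>0$ such that

$$\begin{aligned}\kappa\,\eta^2(1-\eta^2)\le c_*&\ \Longrightarrow\ \eta\text{ is admissible for }\kappa,\\ \kappa\,\eta^2(1-\eta^2)\ge C_*&\ \Longrightarrow\ \eta\text{ is not admissible for }\kappa.\end{aligned} \tag{1.4}$$

For large $\kappa$, therefore, the admissible set is not an interval. The convergence guarantee is lost when $\eta$ is of order $\kappa^{-1/2}$ and regained when $1-\eta$ is of order $\kappa^{-1}$. All three regimes occur for a single matrix.

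Section 2 reduces the algorithm to a deterministic recursion. Section 3 proves convergence for small and for large errors, and Section 4 constructs growing orbits between the two ranges. Section 5 treats saddle point problems and compares with the Uzawa algorithm. The last section discusses what remains open.

## 2. The limit recursion

Write $\theta=\eta^2$ and $\epsilon=1-\theta$. For a finite measure $w$ on $[1/\kappa,1]$ put $w[j]=\int\lambda^j\,dw$. Let $\nu$ give mass $1/n$ to each eigenvalue of $A$, and let

$$\bar\lambda=\nu[1]=\operatorname{tr}(A)/n,\qquad h=\nu[-1]=\operatorname{tr}(A^{-1})/n .$$

The *state* of the algorithm is $(w_k,S_k,\mu_k)$, where $w_k$ is the spectral measure with $w_k[j]=g_k^TA^jg_k$, and $S_k=\sigma_k^2$. For any state $(w,S,\mu)$ we write

$$\alpha=1/\mu,\quad G=w[0],\quad N=G+S,\quad H=w[1]+\bar\lambda S,\quad M=H+\mu S .$$

The quotient in Step 4 equals

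$$\frac{\tilde g_k^TA\tilde g_k+\mu_k\sigma_k\tilde g_k^Tv_k-\mu_k\sigma_{k+1}\tilde g_k^Tv_{k+1}}{\|\tilde g_k\|^2}. \tag{2.1}$$

For large $n$, the vector $v_k$ is nearly orthogonal to any vector fixed in advance. This leads to the *limit recursion*

$$w^+=(1-\alpha\lambda)^2w+\alpha^2S\lambda^2\nu,\qquad S^+=\theta N,\qquad \mu^+=\min\{\rho,\,M/N\}. \tag{2.2}$$

The term $\mu S$ in $M$ appears because the same error enters both the step and the gradient difference. Recursions for spectral measures go back to Akaike [1], and high-dimensional limits of other adaptive stepsizes are studied in [5].

Since $N/\kappa\le H\le N$, the recursion satisfies

$$1/\kappa\le\mu^+\le\mu+1,\qquad \theta N\le N^+\le8\rho^2N. \tag{2.3}$$

The last inequality also holds at every step of the algorithm, because $\|\tilde g_k\|^2\le2N_k$.

**Lemma 2.1** *Let $T\ge1$ and $\delta>0$. The indices $k\ge0$ can be classified as good or bad so that the following holds, with $n_0$ and $c>0$ depending only on $\kappa,\eta,\rho,T,\delta$.*

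*(i) Whether $k$ is bad is determined by $v_0,\dots,v_k$. If $n\ge n_0$, this event has conditional probability at most $e^{-cn}$ given $v_0,\dots,v_{k-1}$.*

*(ii) Let $k,\dots,k+T$ be good and $i\le T$. The state at time $k+i$ differs from the result of $i$ steps of (2.2), started from the state at time $k$, by at most $\delta N_k$ in $G$, $w[1]$ and $S$, and by at most $\delta$ in $\mu$.*

**Proof** Fix a small $\zeta>0$ and put $\tilde g_{-1}=0$. Call $k$ good if, for $0\le j\le2T+1$,

$$|v_k^TA^jv_k-\nu[j]|\le\zeta,\qquad |v_k^TA^jg_k|\le\zeta\|g_k\|,\qquad |v_k^T\tilde g_{k-1}|\le\zeta\|\tilde g_{k-1}\| .$$

By Lévy's inequality [14, Theorem 5.1.4], an $L$-Lipschitz function on the unit sphere deviates from its mean by more than $t$ with probability at most $2\exp(-c_0nt^2/L^2)$, where $c_0$ is absolute. As $\|A\|\le1$ and $g_k,\tilde g_{k-1}$ are determined by $v_0,\dots,v_{k-1}$, this gives (i).

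Let $k$ and $k+1$ be good. Expand (2.1) and the moments of $g_{k+1}=(I-\alpha_kA)g_k-\alpha_k\sigma_kAv_k$. Then $S_{k+1}$ and $w_{k+1}[j]$, $0\le j\le2T-1$, are within $O(\zeta)N_k$ of the values given by (2.2), and $\mu_{k+1}$ is within $O(\zeta)$.

Normalize $N_k=1$. During $T$ steps both sequences keep $N$ and $\mu$ in fixed compact subsets of $(0,\infty)$. There (2.2) gives $S^+,\mu^+,w^+[0],\dots,w^+[j]$ as Lipschitz functions of $S,\mu,w[0],\dots,w[j+2]$. By induction, after $i$ steps the discrepancy in $S$, $\mu$ and the moments up to order $2(T-i)+1$ is $O(\zeta)$. Taking $\zeta$ small proves (ii). *q.e.d*

**Lemma 2.2** *There are $K_1$ and $D\ge2$, depending only on $\kappa$ and $\eta$, with the following property. Every orbit of (2.2) with $\mu_0\le R$ satisfies $N_k\le K_1S_k$ for $k\ge2$, and $\mu_k\le D$ for $k\ge k_0(\kappa,\eta,R)$.*

**Proof** For $k\ge1$ we have $\alpha_k\le\kappa$, so $G_{k+1}\le\kappa^2N_k$. This gives the first claim with $K_1=1+\kappa^2/\theta$.

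Put $r_k=\mu_kS_k/G_k$. Since $G_{k+1}\ge S_k/(\kappa\mu_k)^2$,

$$r_{k+1}\le K_1\kappa^2(\mu_k+1)^3\qquad(k\ge2). \tag{2.4}$$

Choose $\mu_*>1$ with $\theta':=\theta(1+1/\mu_*)(1-1/\mu_*)^{-2}<1$. If $\mu_k\ge\mu_*$, then

$$\mu_{k+1}S_{k+1}\le\theta M_k\le\theta(1+1/\mu_*)(G_k+\mu_kS_k),\qquad G_{k+1}\ge(1-1/\mu_*)^2G_k,$$

so $r_{k+1}\le\theta'(r_k+1)$. Otherwise we use (2.4). Thus $r_{k+1}\le\theta'r_k+K_2$ for all $k\ge3$, with $K_2=K_2(\kappa,\eta)$. Also $r_3\le K_1\kappa^2(R+3)^3$. Since $\mu_{k+1}\le1+r_k$, we may take $D=2+K_2/(1-\theta')$. *q.e.d*

Define $\rho_0=\max\{2\kappa,\ D+3+k_0(\kappa,\eta,D+1)\}$. If $\rho\ge\rho_0$, every orbit of (2.2) satisfies

$$1/D\le\alpha\le\kappa,\qquad \beta:=\alpha^+=N/M \tag{2.5}$$

after a number of steps bounded in terms of $\kappa,\eta,\rho$.

Such a safeguard matters only for rare events. Apply Lemma 2.1 to consecutive blocks of length $k_0(\kappa,\eta,D+1)$, with $\delta=1/(4\kappa)$. By (2.3), a good block that starts with $\mu\le D+1$ produces values strictly inside $(\rho^{-1},\rho)$, and by Lemma 2.2 it ends with $\mu\le D+1$. Hence, from the standard start and for large $n$, with probability at least $1-e^{-cn}$ the projection in Step 4 is inactive during the first $e^{cn}$ iterations, for some $c>0$.

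## 3. Convergence for small and for large errors

In this section $\rho\ge\rho_0$. Unnamed constants and bounds on numbers of steps depend only on $\kappa,\eta,\rho$. We say that (2.2) is *stable* if all its orbits satisfy $N_k\le Kq^kN_0$ with such constants $K$ and $q<1$. By (2.3), a bounded number of initial steps can be ignored, so we assume (2.5).

For small errors we use an energy that involves the stepsize, as Malitsky and Mishchenko [11] do for a different adaptive rule.

**Lemma 3.1** *If $\theta h\le1/25$, then (2.2) is stable.*

**Proof** Let $Q(t)=1-\frac65t+t^2\ge\frac{16}{25}$ and

$$U=\int\lambda^{-3}Q(\alpha\lambda)\,dw+2h\alpha^2S .$$

With $a=\alpha\lambda$ and $b=\beta\lambda$ we have

$$Q(a)-(1-a)^2Q(b)=P+a^2b(\tfrac65-b),\qquad P=\tfrac45a+(1-2a)\,b(\tfrac65-b).$$

Substitution of (2.2) gives

$$U-U^+=\int\lambda^{-3}P\,dw+\alpha^2\beta(\tfrac65N-\beta H)+h\alpha^2S-2\theta h\beta^2N. \tag{3.1}$$

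The second term is at least $\frac15\alpha^2\beta N$, because $\beta H\le N$. Since $b(\frac65-b)\le\frac9{25}$,

$$P\ge\tfrac2{25}a+b(\tfrac65-b). \tag{3.2}$$

Suppose first that $\beta w[1]\le G$. Moments are log-convex, so $\beta w[-1]\le w[-2]$. By (3.2) and $w[-1]\ge G$,

$$\int\lambda^{-3}P\,dw\ge\tfrac2{25}\alpha w[-2]+\tfrac15\beta w[-2]\ge\tfrac2{25}\alpha w[-2]+\tfrac15\beta^2G .$$

If $S\le G$, then $2\theta h\beta^2N\le\frac4{25}\beta^2G$. If $S>G$, then $\beta\le\alpha N/S\le2\alpha$. As $h\ge1$ forces $\theta\le1/25$, we then have $2\theta h\beta^2N\le\frac{16}{25}h\alpha^2S$.

Suppose next that $\beta w[1]>G$. Then $\beta>1$, and $\beta M=N$ gives $\beta\mu S<S$, so $\beta<\alpha$. Here $P\ge\frac2{25}a$. For $b\le\frac65$ this follows from (3.2). For $b>\frac65$ it follows from the definition of $P$, since $a>b$. Moreover $2\theta h\beta^2N\le\frac2{25}\alpha^2\beta N$.

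In all cases (3.1) yields

$$U-U^+\ge\tfrac2{25}\alpha w[-2]+\tfrac9{25}h\alpha^2S .$$

By (2.5), both $U$ and the right side lie between positive constant multiples of $N$. Hence $U$ and $N$ decay geometrically. *q.e.d*

For large errors the mechanism is different: the errors force the steps to be short. We begin with a bound that holds at every error level.

**Lemma 3.2** *Every orbit of (2.2) satisfies $\mu_{k+1}\ge\min\{2\mu_{k-1},\ \theta\bar\lambda/(1+\theta)\}$ for $k\ge1$.*

**Proof** Let $\Lambda$ denote the minimum and put $a=\alpha_{k-1}\lambda$. If $\lambda\le\Lambda$, then $a\le2$ and $0\le1-\lambda/\Lambda\le1-a/2$. So $(1-\lambda/\Lambda)(1-a)^2$ and $(1-\lambda/\Lambda)a^2$ are at most one for every $\lambda$. Therefore

$$\Lambda G_k-w_k[1]\le\Lambda N_{k-1}=\Lambda S_k/\theta .$$

It follows that $H_k\ge\Lambda G_k+(\bar\lambda-\Lambda/\theta)S_k\ge\Lambda N_k$. *q.e.d*

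**Lemma 3.3** *If $\epsilon\le10^{-6}\bar\lambda$, then (2.2) is stable.*

**Proof** By Lemma 3.2 we may assume that the current and the previous stepsize are at most $3/\bar\lambda$.

*Step 1: the stepsizes become small.* Let $\ell=\bar\lambda/8$, $\chi=1/\max\{\lambda,\ell\}$ and $F=\int\chi\,dw$. Since $\ell\chi\le1$ and $1-\ell\chi\le\lambda\chi\le1$,

$$G\ge\ell F,\qquad F^+\le(1+2\alpha\ell)F-2\alpha G+\alpha^2H. \tag{3.3}$$

The previous stepsize is less than $1/\ell$, so $w([0,\ell])\le S/\theta\le2S$. The Cauchy-Schwarz inequality then gives

$$G^2\le F\,(w[1]+2\ell S)=F\,(H-\tfrac34\bar\lambda S). \tag{3.4}$$

Put $\phi=F/(\mu S)$, $t=H/M$, $u=\bar\lambda S/M$ and $z=G/M$. Then

$$\beta=(1-t)\alpha+z,\qquad u=(1-t)\bar\lambda\alpha\le t\le\min\{1,\beta,z+u\}. \tag{3.5}$$

As $\mu^+S^+=\theta M$, the relations (3.3) and (3.4) become

$$z\ge(1-t)\ell\phi,\qquad \theta\phi^+\le(1-t+\tfrac u4)\phi-2\alpha z+t\alpha^2,\qquad z^2\le(1-t)(t-\tfrac34u)\phi .$$

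Expanding $\beta^2$ and using $\frac34tu\le\frac12u+\frac14t^2$, we obtain

$$\theta\phi^++\beta^2\le(1-t^2-\tfrac12u+\tfrac34tu)\phi+\alpha^2-t\alpha(\beta+z)\le(1-\tfrac12t^2)\phi+\alpha^2-t\alpha\beta .$$

Let $a_0=16\epsilon/\bar\lambda$ and $J=\theta\phi+(\alpha-a_0)^2$. The last inequality and (3.5) give

$$J^+\le J+(\epsilon-\tfrac12t^2)\phi-2a_0z+t\alpha(2a_0-\beta).$$

Now $a_0z\ge2\epsilon(1-t)\phi$, and $\epsilon-\frac12t^2-2\epsilon(1-t)\le-\epsilon+2\epsilon^2\le-\epsilon/2$. Hence

$$J^+\le J-\tfrac12\epsilon\phi-a_0z+t\alpha(2a_0-\beta). \tag{3.6}$$

Suppose that $\beta\ge3a_0$. By (3.5), $t\ge\bar\lambda\alpha/(1+\bar\lambda\alpha)\ge\bar\lambda\alpha/4$. So the last term of (3.6) is at most $-4\epsilon\alpha^2$, while $J\le\phi+\alpha^2+a_0^2$.

Suppose that $\beta<3a_0$. Then $t\le1/4$, so $\beta\ge\frac34\alpha$, $\alpha\le4a_0$ and $t\le z+64\epsilon$. Since $\alpha(2a_0-\frac34\alpha)\le\frac43a_0^2$, the last term of (3.6) is at most $a_0z+86\epsilon a_0^2$, while $J\le\phi+9a_0^2$.

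In both cases

$$J^+\le(1-\tfrac12\epsilon)J+91\epsilon a_0^2 .$$

The initial value of $J$ is bounded by Lemma 2.2, and $a_0\ge16\epsilon$. After boundedly many steps we therefore always have $J\le196a_0^2$, and so

$$\alpha\le15a_0=240\,\epsilon/\bar\lambda. \tag{3.7}$$

*Step 2: the error dominates the gradient.* By (3.7), $\alpha\le10^{-3}$, $\alpha^2\bar\lambda\le\epsilon/16$ and $\alpha\bar\lambda\le\sqrt\epsilon/4$. Thus $G^+\le G+\epsilon S/16$, and $\gamma=G/S$ satisfies

$$\gamma^+\le\psi(\gamma):=\frac{\gamma+\epsilon/16}{\theta(1+\gamma)}.$$

The function $\psi$ is increasing and bounded by $2$. For $\sqrt\epsilon/2\le\gamma\le2$,

$$\gamma-\psi(\gamma)=\frac{\theta\gamma^2-\epsilon\gamma-\epsilon/16}{\theta(1+\gamma)}\ge\frac{\gamma^2/2-\epsilon/16}{3}\ge\frac\epsilon{48}.$$

So after boundedly many further steps we always have $G\le\sqrt\epsilon S/2$. Then also $\alpha H\le\alpha G+\alpha\bar\lambda S\le\sqrt\epsilon S/2$.

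*Step 3: decay.* Let $E=w[-1]+\alpha S$. Then $E^+=w[-1]-2\alpha G+\alpha^2H+\theta N^2/M$. Since $G-\alpha H=N-\alpha M$,

$$E^+-E=\frac{(G-\alpha H)^2-\epsilon N^2}{M}. \tag{3.8}$$

By Step 2, $|G-\alpha H|\le\sqrt\epsilon N/2$, so $E^+-E\le-\frac34\epsilon\beta N$. By (2.5), $E$ is comparable to $N$ and $\beta\ge1/D$. This proves stability. *q.e.d*

Identity (3.8) is a discounted form of the regret identity for the follow-the-leader rule with quadratic losses; see [4] for that rule. We now return to the algorithm, comparing it with the reference recursion over blocks of fixed length as in [8].

**Theorem 3.4** *Let $\rho\ge\rho_0(\kappa,\eta)$. There are $n_0$, $K$, $c>0$ and $q<1$, depending only on $\kappa,\eta,\rho$, with the following property. Suppose that $n\ge n_0$, that the eigenvalues of $A$ lie in $[1/\kappa,1]$, and that*

$$\eta^2\,\frac{\operatorname{tr}(A^{-1})}{n}\le\frac1{25}\qquad\text{or}\qquad 1-\eta^2\le10^{-6}\,\frac{\operatorname{tr}(A)}{n}. \tag{3.9}$$

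*Then, for all initial data, Algorithm 1.1 satisfies $\limsup_k\|g_k\|^{1/k}\le q$ almost surely, and (1.3) holds with probability at least $1-e^{-cn}$.*

**Proof** By Lemma 3.1 or 3.3 there is $T$ such that every orbit of (2.2) has $N_T\le N_0/4$. Apply Lemma 2.1 with $\delta=1/8$. On a block $iT,\dots,(i+1)T$ of good indices the algorithm at least halves $N$. On any block it multiplies $N$ by at most $(8\rho^2)^T$.

Let $\Gamma=2(8\rho^2)^T$, and let $B_k$ be the number of bad indices in $0,\dots,k$. Each index lies in at most two blocks, so

$$N_k\le\Gamma^{2B_k+1}\,2^{-k/T}N_0 .$$

Define $\omega>0$ by $\Gamma^{2\omega}=2^{1/(2T)}$. If $B_k\le\omega(k+1)$, then $N_k\le2\Gamma\,2^{-k/(2T)}N_0$. A union bound over subsets of indices gives

$$\Pr\{B_k>\omega(k+1)\}\le(2e^{-c\omega n})^{k+1}. \tag{3.10}$$

For large $n$ these probabilities sum to at most $4e^{-c\omega n}$. This proves (1.3) after decreasing $c$, and the Borel-Cantelli lemma gives the almost sure statement. *q.e.d*

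Condition (3.9) holds for every $A$ if $\kappa\eta^2\le1/25$ or $\kappa(1-\eta^2)\le10^{-6}$. This proves the first line of (1.4), with $c_*=10^{-6}/2$.

## 4. Growth for intermediate errors

In this section $\lambda\in(0,1)$ is a fixed number, and $\nu$ has mass $1-p$ at $\lambda$ and mass $p$ at $1$. Let $X$ and $Y$ be the masses of $w$ at these two points. The orbits below have $\mu\le2$, so (2.2) reads

$$\begin{aligned}X^+&=(1-\alpha\lambda)^2X+(1-p)\lambda^2\alpha^2S,&\quad S^+&=\theta N,\\ Y^+&=(1-\alpha)^2Y+p\,\alpha^2S,&\quad \mu^+&=M/N,\end{aligned} \tag{4.1}$$

with $N=X+Y+S$ and $M=\lambda X+Y+(\bar\lambda+\mu)S$. In particular,

$$\mu^+-1=\frac{(\mu-1+\bar\lambda)S-(1-\lambda)X}{N}. \tag{4.2}$$

We construct a cycle. A large $Y$ is removed quickly, but the errors it permits feed $X$. When $X$ dominates, the steps become long, and they rebuild a larger $Y$. The transfer from a fast to a slow direction by state-dependent noise is also observed, for prescribed stepsize schedules, in [17, Appendix D.3]. Here we must show that the BB rule itself regenerates the long steps.

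Let $\mathcal B(e_1,e_2,e_3)$ be the set of states with

$$Y>0,\qquad X\le e_1Y,\qquad S\le e_2Y,\qquad|\mu-1|\le e_3 .$$

We call it a *trap* if a fixed number of steps of (4.1) maps it into $\mathcal B(e_1/2,e_2/2,e_3/2)$ and multiplies $Y$ by at least $6/5$.

**Lemma 4.1** *There is $\theta_0\in(0,1)$ such that, for $\theta\le\theta_0$, $\lambda=\theta/5$ and $p=5^5\theta^3$, the set $\mathcal B(\theta^{7/2},\theta^2,\theta)$ is a trap.*

**Proof** Put $d=1/5$ and $\omega=1+d^3$, so that $\lambda=d\theta$, $p=d^{-5}\theta^3$ and $\bar\lambda=O(\theta)$. Normalize $Y_0=1$. Each row below follows from the preceding one by (4.1) and (4.2). The estimates are uniform in the initial state, and $\sim$ means that the ratio tends to one as $\theta\to0$.

| $j$ | $X_j$ | $Y_j$ | $S_j$ | $\mu_j$ |
|---|---|---|---|---|
| 0 | $O(\theta^{7/2})$ | $1$ | $O(\theta^2)$ | $1+O(\theta)$ |
| 1 | $O(\theta^{7/2})$ | $O(\theta^2)$ | $\sim\theta$ | $1+O(\theta^3)$ |
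| 2 | $\sim d^2\theta^3$ | $O(\theta^4)$ | $\sim\theta^2$ | $1+O(\theta)$ |
| 3 | $\sim d^2\theta^3$ | $O(\theta^5)$ | $\sim\theta^3$ | $1+O(\theta)$ |
| 4 | $\sim d^2\theta^3$ | $\sim d^{-5}\theta^6$ | $\sim(1+d^2)\theta^4$ | $\sim1/(1+d^2)$ |
| 5 | $\sim d^2\theta^3$ | $\sim d^{-1}\theta^6$ | $\sim d^2\theta^4$ | $\sim\omega\theta/d^2$ |
| 6 | $\sim d^2\theta^3/\omega^2$ | $\sim d^3\theta^4/\omega^2$ | $\sim d^2\theta^4$ | $\lambda(1+O(\theta))$ |
| 7 | $O(\theta^4)$ | $\sim d\theta^2/\omega^2$ | $O(\theta^4)$ | $\sim2\lambda$ |
| 8 | $O(\theta^4)$ | $\sim1/(4d\omega^2)$ | $O(\theta^3)$ | $1+O(\theta^2)$ |

Since $1/(4d\omega^2)>1.23$, the last row proves the lemma. *q.e.d*

For larger $\theta$ the cycle is longer, and $p$ must be tuned so that $Y$ reappears at the right time.

**Lemma 4.2** *Let $\theta_0\le\theta<1$, $\lambda=\epsilon d^5$ and $\mathcal B=\mathcal B(\epsilon d^{11},d,d)$.*

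*(i) If $d>0$ is below an absolute constant, there are $p\in(0,\lambda]$ and a state $(X,Y,S,\mu)\in\mathcal B$ whose orbit reaches $(RX,RY,RS,\mu)$ for some $R\ge6/5$.*

*(ii) If also $\theta\le\theta_1<1$ and $d$ is below a constant depending on $\theta_1$, then $\mathcal B$ is a trap for this $p$.*

**Proof** Until Step 5, all estimates are for $d\to0$ and are uniform in $\theta\in[\theta_0,1)$. We write $\asymp$ for equality up to positive constant factors. Let $b=\theta d^{10}$, and define $T$ by $\theta^T\le d^{14}<\theta^{T-1}$. Then $\epsilon T=O(\log(1/d))$, and

$$\lambda\sum_{i=0}^T(1+b\theta^{-i})=O(d),\qquad \sum_{i=0}^T(b+b^3\theta^{-2i})=O(d/\epsilon). \tag{4.3}$$

Let $\mathcal D$ be the compact convex set of triples consisting of a state in $\mathcal B$ with $Y_0=1$, a number $p\in[0,\lambda]$, and a vector $y\ge0$ with $\sum_{j=1}^{T-1}\theta^{-j}y_j\le d$. For such a triple, run the equations for $X,S,\mu$ in (4.1) up to time $T$, with $Y_j$ replaced by $y_j$ for $1\le j<T$.

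*Step 1: the modified orbit.* We claim that $X_j=O(\epsilon b)$ for $j\le T$, and that

$$N_j=(1+O(d))(\theta^j+b),\qquad M_j=(1+O(d))\theta^j\qquad(0\le j<T). \tag{4.4}$$

We have $\bar\lambda\le2\lambda$, both $N_0$ and $M_0$ are $1+O(d)$, and

$$\theta^{-j}N_j=N_0+\sum_{i=1}^j\theta^{-i}(X_i+y_i),\qquad \theta^{-j}M_j=M_0+\sum_{i=1}^j\theta^{-i}(\lambda X_i+y_i+\bar\lambda S_i). \tag{4.5}$$

In particular $M_j\ge\theta^j$. Assume inductively that $N_i\le2(\theta^i+b)$ for $i<j$. Then $S_i=O(\theta^i+b)$ and $\alpha_i=O(1+b\theta^{-i})$ for $i\le j$. By (4.3),

$$\sum_{i\le j}\lambda\alpha_i=O(d),\qquad\sum_{i\le j}\alpha_i^2S_i=O(1/\epsilon).$$

As $\lambda^2\theta/\epsilon=\epsilon b$, this gives $X_i=O(\epsilon b)$ for $i\le j+1$. Now (4.3) and (4.5) give $M_i=(1+O(d))\theta^i$ and $N_i=(1+O(d))\theta^i+O(b)$ for $i\le j$. Consequently

$$\alpha_i^2S_i=\theta N_{i-1}^3/M_{i-1}^2=(1+O(d))\theta^i+O(b+b^3\theta^{-2i})\qquad(1\le i\le j).$$

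Also $\alpha_0^2S_0=O(d)$ and $X_0=O(d\epsilon b)$. Summing the equation for $X$ and using (4.3), we find $X_i=\epsilon b(1-\theta^{i-1}+O(d))$ for $1\le i\le j$. Hence

$$\sum_{i=1}^j\theta^{j-i}X_i=b\,(1-\theta^j-j\epsilon\theta^{j-1}+O(d))=b+O(d)(\theta^j+b).$$

This proves (4.4) at $j$, with constants independent of $j$, and closes the induction for small $d$.

*Step 2: the equation for $Y$.* Let $\pi_j=(1-\alpha_j)^2$. With the coefficients of the modified orbit and a parameter $p'$, the equation for $Y$ has the solution $P_j+p'Z_j$, where

$$P_j=\prod_{i<j}\pi_i,\qquad Z_j=\sum_{i<j}\alpha_i^2S_i\prod_{i<l<j}\pi_l .$$

Put $b_j=b\theta^{1-j}$. By (4.4), $\alpha_j=(1+O(d))(1+b_j)$. Hence

$$\pi_j=O(d^2+b_j^2)\ \text{ for all }j,\qquad \pi_j=(1+O(d))\,b_j^2\ \text{ if }b_j\ge1. \tag{4.6}$$

Define the real number $m$ by $\theta^m=d$. Then $m\to\infty$, $T=14m+O(1)$, $1/\epsilon=O(m)$ and $b_j=\theta^{10m+2-j}$. Factors $e^{O(m)}$ and fixed powers of $d$ are of the form $d^{o(m)}$. By (4.6), $\pi_j=O(d^2)$ for $j\le9m$, and $1/\pi_j=O(d^2)$ for $j\ge11m$. Summing the arithmetic progression $\log b_j$ gives

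$$\prod_{j<11m}\max\{1,\pi_j\}=d^{-m+o(m)},\qquad \prod_{11m\le j<T}\pi_j=d^{-15m+o(m)} .$$

Therefore, for a constant $K$,

$$\begin{aligned}P_j&\le(Kd^2)^j\quad(j\le9m),&\qquad P_j&\le d^{2m+o(m)}\quad(9m<j\le T),\\ Z_j&\le d^{-m+o(m)}\quad(j<11m),&\qquad Z_j&\le(Kd^2)^{T-j}Z_T\quad(11m\le j\le T).\end{aligned}$$

The term $i=\lceil11m\rceil$ shows that $Z_T\ge d^{-15m+o(m)}$. We conclude that

$$\sum_{j=1}^T\theta^{-j}P_j=O(d^2),\qquad \sum_{j=1}^{T-1}\theta^{-j}Z_j=O(d^2)\,\theta^{-T}Z_T,\qquad Z_T\ge1/\lambda. \tag{4.7}$$

*Step 3: two long steps.* By Step 1, $X_T=O(\epsilon d^{10})$, $S_T\asymp d^{10}$ and $\mu_T\asymp d^4$. Suppose that $Y_T\asymp\theta^T$, and apply (4.1) twice. Then $N_T\asymp d^{10}$ and $M_T\asymp d^{14}$, so

$$X_{T+1}=O(\epsilon d^{10}),\quad Y_{T+1}\asymp d^6,\quad S_{T+1}\asymp d^{10},\quad \mu_{T+1}\asymp d^4,$$

$$X_{T+2}=O(\epsilon d^{10}),\quad Y_{T+2}\asymp d^{-2},\quad S_{T+2}\asymp d^6,\quad \mu_{T+2}=1+O(d^4).$$

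For small $d$ the last state lies in $\mathcal B(\epsilon d^{11}/2,d/2,d/2)$, and $Y_{T+2}\ge6/5$.

*Step 4: proof of (i).* Define a continuous map on $\mathcal D$ as follows. The new parameter is $p'=(\theta^T-P_T)/Z_T$. The new vector is $y_j'=P_j+p'Z_j$. The new state is the result of Step 3 for $Y_T=\theta^T$, rescaled to $Y=1$.

By (4.7) and Step 3, this maps $\mathcal D$ into itself and $p'>0$. Brouwer's theorem provides a fixed point. At a fixed point the modified orbit is a true orbit of (4.1), and it returns to a multiple of its initial state.

*Step 5: proof of (ii).* Constants may now depend on $\theta_1$, and $T=O(\log(1/d))$. Let $j_1$ be the least index with $b_{j_1}\ge2$, and let $\Pi=\prod_{l=j_1}^{T-1}b_l^2$. Then $\theta^{j_1}\asymp b$, and (4.6) gives $\prod_{l=j_1}^{T-1}\pi_l\asymp\Pi$. So the term $i=j_1-1$ of $Z_T$ is $\asymp b\Pi$.

The terms with $i\ge j_1$ are $O(4^{j_1-i}b\Pi)$, because $\alpha_i^2S_i=O(b\,b_i^2)$. The terms with $i<j_1$ are $O(2^{i-j_1}b\Pi)$. Indeed, there $\alpha_i^2S_i=O(\theta^i)$, and the ratios $\pi_l/\theta$ with $l<j_1$ are bounded, and are at most $1/2$ with $O(1)$ exceptions. Hence $Z_T\asymp b\Pi$ throughout $\mathcal D$.

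Fix the $p$ found in Step 4. Then $pZ_T\asymp\theta^T$ throughout $\mathcal D$. For any initial state, (4.7) shows that $y\mapsto(P_j+pZ_j)_j$ maps the set of allowed vectors $y$ into itself. A fixed point is the true orbit, and it has $Y_T=P_T+pZ_T\asymp\theta^T$. Step 3 shows that $\mathcal B$ is a trap. *q.e.d*

Given $\lambda$ and $p$, let $A_n$ be the diagonal matrix with $\lceil pn\rceil$ entries equal to $1$ and the others equal to $\lambda$.

**Theorem 4.3** *In each of the following cases there are $\lambda\in[1/\kappa,1)$, $p\in(0,1)$ and an integer $T_*$ such that Algorithm 1.1 for $A_n$, with any fixed $\rho\ge2\kappa$, satisfies*

$$\|g_{iT_*}\|^2\ge\tfrac12(1.1)^i\,(\|g_0\|^2+\sigma_0^2) \tag{4.8}$$

*in the stated sense.*

*(i) Let $\kappa\eta^2(1-\eta^2)\ge C_*$, a suitable absolute constant. There are initial data for which, for each fixed $i$, the probability of (4.8) tends to one as $n\to\infty$. Hence $\eta$ is not admissible for $\kappa$.*

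*(ii) Let $\eta\le\eta_1<1$ and $\kappa\eta^2\ge C(\eta_1)$, a suitable constant. There is $c>0$ such that, for large $n$, the standard start, and every $g_0$ in a nonempty open cone, with probability at least $1-e^{-cn}$ the bound (4.8) holds for all $i\le e^{cn}$. If $\eta_1^2\le\theta_0$, one can take $C(\eta_1)=5$ and $T_*=8$.*

**Proof** Use Lemma 4.1 if $\theta\le\theta_0$. Otherwise use the corresponding part of Lemma 4.2, with $d$ fixed and, in (ii), $\theta_1=\eta_1^2$. Let $T_*$ be the length of the cycle. Since $1/\lambda$ equals $5/\theta$ or $d^{-5}/\epsilon$, the hypotheses give $\lambda\ge1/\kappa$ for suitable $C_*$ and $C(\eta_1)$. In both sets $\mathcal B$ we have $N\le2Y$.

The masses $X,Y$ are linear functions of $G$ and $w[1]$, so Lemma 2.1 applies to them. Also $\lceil pn\rceil/n\to p$, and a fixed number of steps of the recursion depends continuously on $p$ and on the state. For (i), start in the trap or at the state of Lemma 4.2(i), and apply Lemma 2.1 with horizon $iT_*$.

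For (ii), take the cone $X_0<e_1Y_0$. The standard start has $S_0=0$ and $|\mu_0-1|\le e_1\le e_3$, so it lies in the trap. Apply Lemma 2.1 with horizon $T_*$ and small $\delta$. For large $n$, a good block that starts in the trap ends in it and multiplies $Y$ by at least $1.1$. A union bound over the indices, with a smaller $c$, completes the proof. *q.e.d*

This proves the second line of (1.4). Theorems 3.4 and 4.3 together also answer our question for an individual matrix.

**Corollary 4.4** *Let $0<\eta_*^2\le\theta_0$ and $\kappa=5/\eta_*^2$, and form $A_n$ with $\lambda=1/\kappa$ and $p=5^5\eta_*^6$. Fix $0<\eta_-\le\eta_*/12$ and $\eta_+\in(\eta_*,1)$ with $1-\eta_+^2\le10^{-6}/\kappa$. For large $\rho$, and then for large $n$, Algorithm 1.1 on $A_n$ converges R-linearly almost surely at the levels $\eta_-$ and $\eta_+$. At the level $\eta_*$ between them it exhibits the growth of Theorem 4.3(ii).*

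## 5. Saddle point problems

Consider

$$\begin{pmatrix}\hat A&\hat B^T\\ \hat B&-\hat C\end{pmatrix}\begin{pmatrix}u\\ x\end{pmatrix}=\begin{pmatrix}f_1\\ f_2\end{pmatrix}, \tag{5.1}$$

where $\hat A\in\mathbb R^{m\times m}$ is symmetric positive definite, $m\ge2$, $\hat C$ is symmetric positive semidefinite and $\hat B\ne0$. Assume that $A=\hat B\hat A^{-1}\hat B^T+\hat C$ has its eigenvalues in $[1/\kappa,1]$. Algorithm 3.1 of [8] computes $u_{k+1}$ with

$$\hat Au_{k+1}=f_1-\hat B^Tx_k+\delta_k,\qquad\|\delta_k\|\le\tau\|\tilde g_{k-1}\|,$$

and takes a safeguarded BB step along $-\tilde g_k$. Here $\tilde g_k=g_k-W\delta_k$ and $W=\hat B\hat A^{-1}$. Let $r=\|W\|_F^2/\|W\|^2$ be the stable rank of $W$.

**Theorem 5.1** *Let $\delta_0=0$ and $\delta_k=\tau\|\tilde g_{k-1}\|z_k$ for $k\ge1$, where the $z_k$ are independent and uniform on the unit sphere of $\mathbb R^m$. Suppose that*

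$$0<\tau^2\operatorname{tr}(\hat A^{-1})/m\le1/25, \tag{5.2}$$

*and put $\eta=\tau\|W\|_F/\sqrt m$. If $\rho\ge\rho_0(\kappa,\eta)$ and $r\ge n_0\log m$ for a suitable $n_0=n_0(\kappa,\eta,\rho)$, then the algorithm converges R-linearly almost surely.*

**Proof** The iteration is Algorithm 1.1 with $v_k=-\sqrt m\,Wz_k/\|W\|_F$. Let $\nu$ be the probability measure on the spectrum of $A$ with $\nu[j]=\operatorname{tr}(W^TA^jW)/\|W\|_F^2$. Lemmas 2.2 and 3.1 hold for any probability measure on $[1/\kappa,1]$. From $A\succeq\hat B\hat A^{-1}\hat B^T$ we get $\hat B^TA^{-1}\hat B\preceq\hat A$, so

$$\theta h=\tau^2\operatorname{tr}(W^TA^{-1}W)/m\le\tau^2\operatorname{tr}(\hat A^{-1})/m\le1/25 .$$

For a unit vector $y$, both $y^Tv_k$ and $\|A^{j/2}v_k\|$ are $\sqrt{m/r}$-Lipschitz functions of $z_k$. The first has mean zero. The second has second moment $\nu[j]\le1$ and, by Lévy's inequality, variance $O(1/r)$. Hence Lemma 2.1 holds with $r$ in place of $n$.

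Finally $\|v_k\|^2\le m$, so $N_{k+1}\le8m\rho^2N_k$ at every step. The proof of Theorem 3.4 now applies with $\omega$ of order $1/\log m$. The probabilities in (3.10), with $r$ in place of $n$, are summable when $r\ge n_0\log m$. *q.e.d*

The tolerance (5.2) does not involve the smallest eigenvalue of the Schur complement, although the required stable rank does.

The gap in the admissible set does not occur for the inexact Uzawa algorithm. Run Algorithm 1.1 with a constant stepsize $\alpha\in(0,2)$. The expectations of $w_k$ and $S_k$ then satisfy the first two equations of (2.2) exactly. Hence

$$\Psi=\int\frac{dw}{\alpha\lambda(2-\alpha\lambda)}+\frac S\theta\quad\text{satisfies}\quad\Psi^+-\Psi=\Big(I_\alpha-\frac1\theta\Big)S,\qquad I_\alpha=\int\frac{2\,d\nu}{2-\alpha\lambda}.$$

If $\theta I_\alpha<1$, the expectations of $S_k$, and so those of $N_k$, are summable. Otherwise $\Psi$ never decreases. So mean-square convergence holds exactly on the interval $\eta^2<1/I_\alpha$.

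For the matrices of Corollary 4.4, large $n$, and the usual choice $\alpha=2/(1+1/\kappa)$, one has $I_\alpha=1+O(1/\kappa)$. On these matrices the Uzawa algorithm tolerates $\eta=1-O(1/\kappa)$, whereas the BB residual already grows at $\eta=\sqrt{5/\kappa}$. The similar tolerances observed in [8] for the two algorithms therefore depend on the spectrum.

## 6. Conclusions and discussions

For random errors in high dimension, the worst-case behavior of the inexact BB method is governed, up to absolute constants, by $\kappa\eta^2(1-\eta^2)$. Convergence near $\eta=1$ depends on the inexactness of the secant pair. If the exact curvature $s_k^TAs_k/s_k^Ts_k$ were used, the term $\mu S$ would disappear from (2.2). Already for $A=I$ the recursion would give $S_{k+1}=\theta(S_k+S_{k-1})$, which diverges for $\eta^2>1/2$.

Our results have three limitations. First, the dimension $n_0$ is not explicit and the constants are not optimized. In particular, (3.9) does not cover the whole range tested in [8]. Second, in a fixed dimension we prove growth for at most exponentially many iterations, and almost sure divergence remains open. Third, the sharpness of the upper threshold rests on the periodic orbit of Lemma 4.2(i). Its initial data need not be a standard start, and we do not know whether the cycle can be made robust uniformly as $\eta\to1$.
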